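# How Many Slices Must Be Left Behind? Tensor Slice Recovery without a Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Farias and Li showed that side information can reduce the mean squared error on an $m\times m$ slice of a tensor of slice rank $r$ from $r/m$ to $r^2/m^2$. Their guarantee depends on a 'learning rate', and without one the worst slice gains nothing. We determine how many slices can be in this position. For $n$ slices in standard Gaussian noise and known $r\le m/2$, the minimax rate for the average error of the $k$ worst slices is, up to universal constants,
$$\frac1{m^2}\Big(r^2+\frac{rm}{k}+\min\Big\{rm,\ \log\Big(1+\frac{rmn}{k^2}\Big)\Big\}\Big).$$
One estimator attains this rate for all $k$ simultaneously. We also give a polynomial time algorithm that attains
$$\frac1{m^2}\Big(r^2+\frac{rm}{\sqrt k}+\min\Big\{m,\ \frac{rm\sqrt n}{k}\Big\}\Big)$$
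within a factor $O(\log(en/k))$. Polynomial estimators of degree at most $D$, where $D\ge\log m$, cannot improve on this second rate by more than a factor $O(D^5)$.

## 1 Introduction

Suppose a retailer records $n$ kinds of interaction between $m$ customers and $m$ products. Each kind gives a noisy matrix, and the underlying matrices share $r$-dimensional column and row spaces. A matrix estimated alone has mean squared error of order $r/m$. An oracle that knows the two spaces achieves $r^2/m^2$.

Farias and Li (2017, 2019) treat these matrices as slices of a tensor $M$. Their slice learning algorithm estimates the two spaces from the unfoldings of the data. At a fixed noise level, their 2017 theorem bounds its error on every slice by
$$O\Big(\frac{r^2}{m^2}+\frac{r^2}{\gamma_M^2mn}\Big),\qquad \gamma_M=\frac r{m^2n}\min_{i=1,2}\sigma_r^2(M_{(i)}).$$
They justify the learning rate $\gamma_M$ with a tensor that has one nonzero slice, which the other slices cannot help to estimate.

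That example rules out a gain on *one* slice. Yet a single weak latent feature makes $\gamma_M$ small and voids the guarantee on *all* slices. We ask what can be promised if the learning rate is dropped and a few exceptional slices are tolerated.

### 1.1 Our Contribution

We study the average error of the $k$ worst slices. This family of losses runs from Farias and Li's slice loss at $k=1$ to their tensor loss at $k=n$.

**The Statistical Limit:** We find the minimax rate for every $k$, with no logarithmic gap. When $\log n\le r^2$, all but about $m/r$ slices of every tensor of slice rank $r$ can be recovered at the oracle rate. In general there is a further cost, because informative slices can hide among uninformative ones. This cost disappears once $k\ge\sqrt{rmn}$.

**The Low-Degree Limit:** We give a semidefinite program and a nearly matching lower bound for low-degree polynomials. For $r^2\le\min(m,n)$, the resulting rate has a long plateau. All but $r^2$ slices can be brought to error $O(\log(en)/m)$ in polynomial time, but the rate then stays at $1/m$ until $k=r\sqrt n$. Beyond that point, the original slice learning algorithm matches the low-degree bound up to the factor $D^5$.

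Our noise is Gaussian with known variance. The lower bounds therefore apply to the broader noise class of Farias and Li's theorem, but the upper bounds are proved only for Gaussian noise. The low-degree bound is a theorem about polynomials, and is only evidence about general efficient algorithms.

The model appears in §2, the lower bounds and earlier work in §3, the algorithms in §4, and their guarantees in §5. We conclude in §6. All proofs are in the Appendix.

## 2 Model and Problem

We observe $X^j=M^j+Z^j\in\mathbb R^{m\times m}$ for $j\in[n]$, where the entries of $Z$ are independent $N(0,1)$ variables. Write $P_U$ for the orthogonal projector onto a subspace $U$. The tensor $M$ has slice rank at most $r$ if there are $r$-dimensional subspaces $U,V$ with
$$M^j=P_UM^jP_V\quad\text{for all }j.$$
Let $\mathcal M_r$ be the set of such tensors with entries in $[-1,1]$. We assume that $r$ is known and $1\le r\le m/2$, and we put $d=rm$. The symbols $\lesssim$ and $\asymp$ hide universal constants. Unmarked norms are Frobenius norms.

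### 2.1 The k Worst Slices

The risk of an estimator on slice $j$ is $R_j=\mathsf E\|\hat M^j-M^j\|^2$. For $k\in[n]$, define
$$\mathrm{SMSE}_k(\hat M)=\max_{A\subseteq[n],\,|A|=k}\ \frac1{km^2}\sum_{j\in A}R_j.$$
Thus $\mathrm{SMSE}_1$ and $\mathrm{SMSE}_n$ are the SMSE and MSE of Farias and Li. Fewer than $k$ slices can have $R_j/m^2>\mathrm{SMSE}_k$. Our two rates are
$$\Phi_k=r^2+\frac dk+\min\Big\{d,\ \log\Big(1+\frac{dn}{k^2}\Big)\Big\},\qquad
\Psi_k=r^2+\frac d{\sqrt k}+\min\Big\{m,\ \frac{d\sqrt n}k\Big\}.$$

## 3 Two Lower Bounds and Incumbent Approaches

The first bound holds for all estimators.

**Theorem 1.** *For every estimator and every $k\in[n]$, there is $M\in\mathcal M_r$ on which at least $k/8$ slices have $R_j\ge\Phi_k/80$. In particular,*
$$\sup_{M\in\mathcal M_r}\mathrm{SMSE}_k(\hat M)\ge\frac{\Phi_k}{640\,m^2}.$$

The logarithmic term comes from copying one random matrix into about $k$ randomly placed slices. Even an estimator that is told the location of one copy learns little from the others.

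The second bound concerns polynomials. Polynomials of logarithmic degree are a standard model for spectral and message passing methods.

**Theorem 2.** *Let $D\ge\log m$ be an integer. If every entry of $\hat M$ is a polynomial of degree at most $D$ in the entries of $X$, then for every $k\in[n]$,*
$$\sup_{M\in\mathcal M_r}\mathrm{SMSE}_k(\hat M)\gtrsim\frac{\Psi_k}{D^5m^2}.$$

The proof uses two constructions. In the first, $k$ known slices each carry all $r$ latent features, which gives $d/\sqrt k$. In the second, each feature appears in its own hidden set of about $k/r$ slices, which gives the last term of $\Psi_k$.

### 3.1 Incumbent Approaches

The endpoints of $\Phi_k$ are known. The value $\Phi_1\asymp rm$ is the matrix rate (Candès and Plan 2011). The value $\Phi_n\asymp r^2+rm/n$ is the lower bound of Farias and Li, which rank-constrained least squares attains. The new content is the curve between them and its simultaneous attainment.

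The closest later results are stated in terms of signal strength. Zhang and Xia (2018) find statistical and computational thresholds for tensor SVD in terms of the smallest nonzero singular values of the unfoldings. Agterberg (2026) does so for the common subspace of symmetric slices. His low-degree detection bound for a rank-one signal present in every slice corresponds to our case $r=1$, $k=n$. In multitask learning, the per-task bounds of Tian et al. (2025) and the subspace rates of Cai et al. (2026) depend on a task diversity parameter. Sparse tensor PCA has been studied by Choo and d'Orsi (2021), Luo and Zhang (2022), and Fu and Sohn (2026). We know of no earlier result that gives either $\Phi_k$ or $\Psi_k$ for general $k$ and $r$.

We borrow several ideas. Theorem 2 applies the cumulant method of Schramm and Wein (2022). Terms of the form $\log(1+n/k^2)$ are familiar from sparse detection (Baraud 2002; Collier et al. 2017), and our counting test is a uniform version of higher criticism (Donoho and Jin 2004). Our semidefinite program uses the relaxation found in fair and distributionally robust PCA (Samadi et al. 2018; Wang et al. 2025), with one constraint for every set of slices.

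## 4 Two Algorithms for Slice Learning

Like slice learning, both algorithms estimate two subspaces and then project. They choose the subspaces so that no group of slices retains a large residual.

**Testing Subspaces:** For $r$-dimensional $U,V$, let $\mathcal Q(U,V)$ consist of the maps
$$Q(Y)=P_{U'}YP_{V'}-P_UYP_V,$$
where $U'\supset U$ and $V'\supset V$ have dimension $2r$. Each $Q$ is an orthogonal projection of rank $3r^2$ on $\mathbb R^{m\times m}$. If $U,V$ are correct, then $QX^j$ is pure noise.

Let $N(Q,\tau)=\#\{j:\|QX^j\|>\tau\}$. With the universal constants $C_1,C_2$ of Lemmas 1 and 2, put
$$g(a)=C_1\big(d+ar^2+a\log(en/a)\big),\qquad \Delta_i=C_2\sqrt{d\,i\,ne^{-i}},$$
$$\tau_i=\sqrt3\,r+\sqrt{2i},\qquad p_i=\mathsf P(\chi^2_{3r^2}>\tau_i^2)\le e^{-i}.$$
Let $i_*$ be the largest integer $i\ge1$ with $ne^{-i}\ge9C_2^2\,d\,i$, or $0$ if there is none. Call $(U,V)$ *admissible* if every $Q\in\mathcal Q(U,V)$ satisfies
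$$\sum_{j\in A}\|QX^j\|^2\le g(|A|)\quad\text{for all nonempty }A\subseteq[n],\tag{1}$$
$$N(Q,\tau_i)\le np_i+\Delta_i\quad\text{for }1\le i\le i_*.\tag{2}$$
Test (1) detects a few large residuals. Test (2) detects many residuals that are too small to locate individually.

> **Algorithm 1: Tested Slice Learning**
> 1. Choose an admissible $(\hat U,\hat V)$, or any pair if none exists.
> 2. Let $\tilde M^j$ be a best rank-$r$ approximation of $X^j$.
> 3. Output the point $\hat M^j$ nearest to $P_{\hat U}X^jP_{\hat V}$ in the ball of radius $4\sqrt{2d}$ around $\tilde M^j$.

**Reweighting Slices:** Let $G^j=X^jX^{j\top}-mI$ and $\mathcal F=\{P:0\preceq P\preceq I,\ \operatorname{tr}P=r\}$. Define budgets
$$\beta(a)=d\sqrt a+a(m+r^2)\log(en/a)\quad(a<n),\qquad \beta(n)=d\sqrt n,$$
and consider
$$\min_{P\in\mathcal F}\ \max_{A\ne\emptyset}\ \frac1{\beta(|A|)}\sum_{j\in A}\langle I-P,G^j\rangle.\tag{3}$$

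> **Algorithm 2: Reweighted Slice Learning**
> 1. Let $\hat P$ solve (3). Let $\hat U$ be spanned by its eigenvectors with eigenvalue above $1/2$.
> 2. Obtain $\hat V$ in the same way from the transposed slices.
> 3. Output $\hat M^j=P_{\hat U}X^jP_{\hat V}$.

### 4.1 Practical Considerations

**Computation:** Algorithm 1 is only a statistical benchmark. Algorithm 2 runs in polynomial time. The sum of the $a$ largest of $z_1,\dots,z_n$ equals $\min_t\{at+\sum_j(z_j-t)_+\}$, so (3) is a semidefinite program of polynomial size. Solving it to additive error $1$ suffices for our proof.

**Relation to trimming:** Keeping only $A=[n]$ in (3) gives exactly the untrimmed algorithm of Farias and Li. In general, the minimax theorem shows that $\hat P$ maximizes $\langle P,\sum_jw_jX^jX^{j\top}\rangle$ over $\mathcal F$ for some weights $w_j\ge0$. So (3) can be read as choosing their trimming weights from the data.

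## 5 Recovery Guarantees without a Learning Rate

Neither algorithm takes $k$ as input, and neither guarantee needs bounded entries.

**Theorem 3.** *For every $M$ of slice rank at most $r$ and every $k\in[n]$, Algorithm 1 satisfies*
$$\mathrm{SMSE}_k(\hat M)\lesssim\Phi_k/m^2.$$

**Theorem 4.** *For every $M$ of slice rank at most $r$ and every $k\in[n]$, Algorithm 2 satisfies*
$$\mathrm{SMSE}_k(\hat M)\lesssim\frac{r^2}{m^2}+\frac{\min\{\beta(k),\beta(n)\}}{km^2}\lesssim\log(en/k)\,\frac{\Psi_k}{m^2}.$$
*Untrimmed slice learning satisfies $\mathrm{SMSE}_k\lesssim r^2/m^2+r\sqrt n/(mk)$.*

We compare these guarantees with the lower bounds.

**Reaching the oracle rate:** If $\log n\le r^2$, then $\Phi_k\asymp r^2+rm/k$. The oracle rate is then attainable exactly when $k\gtrsim m/r$. By contrast, for $r^2\ll m$ we have $\Psi_k\lesssim r^2$ only when $k\gtrsim(m/r)\sqrt n$.

**The cost of empty slices:** Take $r=1$ and $n=m^3$. At $k=m$, a parameter count suggests constant risk per slice, but $\Phi_k\asymp\log m$. At $k=m^2$ we have $\Phi_k\asymp1$, although locating $k$ slices among $n$ would still cost $\log(n/k)=\log m$ per slice.

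**The plateau:** For $r^2\le\min(m,n)$, the second rate has three regimes.

| Range of $k$ | Order of $\Psi_k/m^2$ |
|---|---|
| $1\le k\le r^2$ | $r/(m\sqrt k)$ |
| $r^2\le k\le r\sqrt n$ | $1/m$ |
| $r\sqrt n\le k\le n$ | $r^2/m^2+r\sqrt n/(mk)$ |

**Tensor recovery:** At $k=n$, untrimmed slice learning has MSE $O(r^2/m^2+r/(m\sqrt n))$ with no learning rate. By Theorem 2, polynomials of polylogarithmic degree can improve this only by polylogarithmic factors, although the minimax rate is $r^2/m^2+r/(mn)$.

## 6 Conclusion

In Gaussian noise, a learning rate is needed to protect every slice, but most slices benefit from side information without one. We determined the trade-off up to constants, and gave an efficient algorithm that nearly matches a low-degree lower bound. The corresponding rates for unknown variances and heavy tails remain open.

## Appendix

### A Proof of Theorem 1

Let $\Theta$ be uniform on $\{\pm1\}^p$, and suppose the mutual information satisfies $I(\Theta;X)\le p/8$. Pinsker's inequality and independence of the coordinates give
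$$\sum_i\mathsf E\big(\mathsf E[\Theta_i\mid X]\big)^2\le2\sum_iI(\Theta_i;X)\le2I(\Theta;X)\le p/4.$$
So every estimator of $\mu\Theta$ has Bayes risk at least $3T/4$, where $T=\mu^2p$. We bound $I(\Theta;X)$ by the average Kullback–Leibler divergence of the relevant slices from pure noise.

In each of the following priors, a slice is either zero or *active*. An active slice is a sign matrix multiplied by $\mu$ and padded with zeros. The expected number of active slices is $k$, and the prior is supported on $\mathcal M_r$.

*(a)* The first $k$ slices carry independent $r\times r$ sign matrices in the same corner, with $\mu=1/2$. The information about each matrix is at most $\mu^2r^2/2=r^2/8$. Here $T=r^2/4$.

*(b)* The first $k$ slices carry the same $m\times r$ sign matrix, with $\mu^2=1/(4k)$. The information is at most $k\mu^2d/2=d/8$. Here $T=d/(4k)$.

*(c)* Each slice is active independently with probability $\rho=k/n$. All active slices carry the same $m\times r$ sign matrix, with
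$$T=\mu^2d=\tfrac1{12}\min\{d,\log(1+dn/k^2)\}.$$
Condition on slice $j$ being active. Given $\Theta$, each other slice has $\chi^2$-divergence $\rho^2(e^T-1)$ from noise. Since $(1+y)^{1/12}-1\le y/12$,
$$I(\Theta;X)\le\frac T2+n\rho^2(e^T-1)\le\frac d{24}+\frac d{12}=\frac d8.$$

Choose the prior with the largest $T$, so that $T\ge\Phi_k/20$. Project each $\hat M^j$ onto the ball of radius $\sqrt T$ about zero. On the support of the prior this does not increase any risk, and it makes $R_j\le4T$. We have shown that $\mathsf E[R_j\mid j\text{ active}]\ge3T/4$, so
$$\mathsf P(R_j\ge T/4\mid j\text{ active})\ge1/8.$$
The expected number of slices with $R_j\ge T/4$ is therefore at least $k/8$, and some $M$ has at least this many. ∎

### B Proof of Theorem 2

We use Schramm and Wein (2022, Fact 1.1, Theorem 2.2 and §2.5). Suppose that $M$ has a bounded prior, $X=M+Z$, and $x$ is an entry of $M$. Then every polynomial $f$ of degree at most $D$ satisfies
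$$\mathsf E(f(X)-x)^2\ge\mathsf Ex^2-\sum_{q=1}^{D+1}\frac1{(q-1)!}\sum_{e_1,\dots,e_{q-1}}\kappa(x,M_{e_1},\dots,M_{e_{q-1}})^2.\tag{4}$$
Here $\kappa$ is the joint cumulant and the $e_i$ range over tensor positions. We have written their sum over multi-indices as a sum over ordered tuples.

**The prior.** Fix $n'\le n$ and $\rho\in(0,1]$. Let $u_{a\ell},v_{b\ell},s_{j\ell}$ be uniform signs and let $\zeta_{j\ell}$ be Bernoulli$(\rho)$, all independent. Set $M^j=0$ for $j>n'$. For $j\le n'$, set
$$M^j_{ab}=\mu\sum_{\ell=1}^r\zeta_{j\ell}s_{j\ell}u_{a\ell}v_{b\ell},\qquad
\mu^2=\frac1{(D+1)^5\,m\max\{1,\rho\sqrt{n'}\}}.$$
This tensor has slice rank at most $r$.

Fix a position $e_0=(a,b,j)$ with $j\le n'$. Condition on $\zeta_j=(\zeta_{j\ell})_\ell$, and let $h_j=\sum_\ell\zeta_{j\ell}$. We claim that
$$\mathsf E\big[(\hat M^j_{ab}-M^j_{ab})^2\mid\zeta_j\big]\ge h_j\mu^2/2.\tag{5}$$

Take $x=M^j_{ab}$, so that $\mathsf Ex^2=h_j\mu^2$. Cumulants add over the $r$ independent components. Each cumulant in (4) therefore equals $h_j\kappa_1$, where $\kappa_1$ is the cumulant for one component with $\zeta_{j\ell}=1$.

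The moment formula writes $\kappa_1$ as a sum over partitions $\pi$ of its $q$ arguments. Each term is $\pm(|\pi|-1)!$ times a product of block moments. By sign symmetry, all terms vanish unless every row, column and slice index occurs an even number of times among $e_0,\dots,e_{q-1}$. In particular, $q=2t$ is even.

If $c$ distinct slices other than $j$ occur, each product of moments lies in $[0,\mu^q\rho^c]$. Also $\sum_\pi(|\pi|-1)!\le q^{q-1}$, because the sum counts ordered partitions whose first block contains the first argument. Hence
$$|\kappa_1|\le q^{q-1}\mu^q\rho^c.$$

An index sequence with even multiplicities is constant on the pairs of one of the $(q-1)!!$ pairings. The pair containing $e_0$ has a prescribed value. So there are at most $(q-1)!!\,m^{t-1}$ row sequences, and as many column sequences.

For slices, assign the $t-1$ free pairs in turn. Each pair takes one of at most $t$ values already seen, or one of at most $n'$ new values. Thus the sum of $\rho^{2c}$ over slice sequences is at most $(q-1)!!\,(t+n'\rho^2)^{t-1}$.

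The term $q=2$ in (4) equals $h_j^2\mu^4$. For $t\ge2$, the term $q=2t$ is at most
$$h_j^2\mu^{4t}q^{2(q-1)}\frac{((q-1)!!)^3}{(q-1)!}\big[m^2(t+n'\rho^2)\big]^{t-1}
\le h_j^2\mu^4\big[\mu^4m^2q^9\max\{1,n'\rho^2\}\big]^{t-1}.$$
Here we used $q-1\le3(t-1)$ and $(q-1)!!\le\min\{q^{t-1},(q-1)!\}$. The last bracket is at most $1/(D+1)\le1/2$. The whole sum is therefore at most $2h_j^2\mu^4$. Since $h_j\mu^2\le r\mu^2\le1/4$, this proves (5).

Theorem 1 supplies the term $r^2$ of $\Psi_k$. It remains to obtain each of the other two terms when it exceeds $r^2$.

**The term $\min\{m,d\sqrt n/k\}$.** We may assume $r^2\le m$. Take $n'=n$ and $\rho=k/(nr)$. Then $r\mu\le1$, so the prior is supported on $\mathcal M_r$.

Let $A=\{j:h_j\ge1\}$. We have $\mathsf E|A|\le\mathsf E\sum_jh_j=k$. For each $M$, we also have $\sum_{j\in A}R_j\le(|A|+k)m^2\,\mathrm{SMSE}_k$. With (5), this gives
$$\frac{km^2\mu^2}2\le\mathsf E\sum_{j\in A}R_j\le2km^2\sup_{\mathcal M_r}\mathrm{SMSE}_k.$$
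The required bound follows because $m^2\mu^2=(D+1)^{-5}\min\{m,d\sqrt n/k\}$.

**The term $d/\sqrt k$.** We may assume $k\le m^2$. Take $n'=k$ and $\rho=1$. We must discard the event $B$ that some entry of $M$ lies outside $[-1,1]$. By Hoeffding's inequality, $r\le m/2$ and $D\ge\log m$,
$$\mathsf P(B)\le2m^4e^{-1/(2r\mu^2)}\le2e^{4D-(D+1)^5}\le\tfrac14\,729^{-D}.$$

The error $\xi=\hat M^j_{ab}-M^j_{ab}$ is a polynomial of degree at most $3D$ in independent signs and Gaussians. Hypercontractivity (O'Donnell 2014, Chapter 9) gives $\mathsf E\xi^4\le9^{3D}(\mathsf E\xi^2)^2$. By Cauchy–Schwarz, $\mathsf E[\xi^2\mathbf 1_B]\le\mathsf E\xi^2/2$.

So (5) gives $\mathsf E[\xi^2\mathbf 1_{B^c}]\ge r\mu^2/4$ for every entry of the first $k$ slices. Averaging over these entries, some $M\in\mathcal M_r$ has
$$\mathrm{SMSE}_k\ge\frac{r\mu^2}4=\frac{d/\sqrt k}{4(D+1)^5m^2}.\qquad∎$$

### C Proof of Theorem 3

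We use Gaussian concentration, Dudley's inequality and the standard tail bounds for Gaussian matrices (Vershynin 2018). Admissibility is a semialgebraic condition, so the choice in Algorithm 1 can be made measurably.

For nonempty $A\subseteq[n]$, define
$$S_A^2=\sup_{\dim U',\,\dim V'\le2r}\ \sum_{j\in A}\|P_{U'}Z^jP_{V'}\|^2.$$

**Lemma 1.** *We have $\mathsf ES_A^2\lesssim d+|A|r^2$. For a universal $C_1$, with probability at least $1-e^{-d}$, $S_A^2\le g(|A|)$ for all nonempty $A$.*

*Proof.* Let $a=|A|$. The variable $S_A$ is the supremum of $\sum_{j\in A}\langle F_1Y^jF_2^\top,Z^j\rangle$, where $F_1,F_2$ are $m\times2r$ matrices with orthonormal columns and $\sum_j\|Y^j\|^2\le1$.

As in Candès and Plan (2011), cover $F_1,F_2$ in operator norm and $(Y^j)$ in Euclidean norm at scale $\varepsilon/3$. For $\varepsilon\le1$, this gives an $\varepsilon$-net of size at most $(9/\varepsilon)^{4d+4ar^2}$. Dudley's inequality yields $\mathsf ES_A\lesssim\sqrt{d+ar^2}$.

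Since $S_A$ is $1$-Lipschitz in $Z$, we have $\mathsf P(S_A>\mathsf ES_A+\sqrt{2x})\le e^{-x}$. This proves the first claim. For the second, take $x=d+2a\log(en/a)$ and sum over $A$, using $\binom na\le(en/a)^a$. ∎

Let $\mathcal Q$ be the union of all the families $\mathcal Q(U,V)$. For deterministic $Q$ and $\tau\ge0$, put $\nu(Q,\tau)=\mathsf EN(Q,\tau)$.

**Lemma 2.** *There is a universal $C_2\ge1$ with the following property. For every $M$ and every integer $i\ge1$ with $ne^{-i}\ge di$, with probability at least $1-e^{-di}$,*
$$|N(Q,\tau)-\nu(Q,\tau)|\le\Delta_i\quad\text{whenever }Q\in\mathcal Q\text{ and }\nu(Q,\tau)\le2ne^{-i}.$$

*Proof.* Parametrize $Q$ by orthonormal bases of $U',V'$ that extend bases of $U,V$. For fixed $Y$, the quantity $\|QY\|^2-\tau^2$ is a polynomial of degree at most $4$ in $p=4d+1$ parameters. By Warren's (1968) bound, $L\ge p$ such polynomials have at most $(CL/p)^p$ sign patterns. So the sets $\{Y:\|QY\|>\tau\}$ have VC dimension $O(d)$.

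By Haussler (1995), their indicator vectors on any $n$ points have Euclidean metric entropy $O(d\log(en/u^2))$ at each scale $u\le\sqrt n$.

Put $b=2ne^{-i}\le n$, and let $\Gamma$ be the supremum of $|N-\nu|$ over pairs with $\nu\le b$. The corresponding indicator vectors have squared norm at most $\min\{n,b+\Gamma\}$. Symmetrization requires only that the $X^j$ be independent. Together with the inequalities of Dudley and Jensen, it gives
$$\mathsf E\Gamma\lesssim\mathsf E\int_0^{\sqrt{\min\{n,b+\Gamma\}}}\sqrt{d\log(en/u^2)}\;\mathrm du\lesssim\sqrt{d\,(b+\mathsf E\Gamma)\log(en/b)}.$$
Since $\log(en/b)\le2i$ and $b\ge di$, it follows that $\mathsf E\Gamma\lesssim\sqrt{dib}$.

The centered indicators are bounded by $1$ and have total variance at most $b$. Talagrand's inequality for independent, not necessarily identically distributed, variables (Klein and Rio 2005) gives $\Gamma\lesssim\mathsf E\Gamma+\sqrt{bx}+x$ with probability at least $1-e^{-x}$. Take $x=di$. ∎

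Let $\mathcal E$ be the event that Lemma 1 holds and that Lemma 2 holds for all $i\le i_*$. Then $\mathsf P(\mathcal E^c)\le3e^{-d}$. Steps 1–3 take place on $\mathcal E$.

**Step 1: residuals of sets of slices.** For the true pair $(U,V)$, every $Q\in\mathcal Q(U,V)$ annihilates every $M^j$. Thus $\nu(Q,\tau_i)=np_i$, and the two lemmas show that this pair is admissible. The chosen pair $(\hat U,\hat V)$ is therefore admissible too.

Take $Q\in\mathcal Q(\hat U,\hat V)$ with $U'\supseteq\hat U+U$ and $V'\supseteq\hat V+V$. Then
$$\delta_j:=\|M^j-P_{\hat U}M^jP_{\hat V}\|^2=\|QM^j\|^2.$$
Test (1), Lemma 1 and the triangle inequality give
$$\sum_{j\in B}\delta_j\le4g(|B|)\quad\text{for all nonempty }B\subseteq[n].\tag{6}$$

**Step 2: counting moderate residuals.** Fix $i\le i_*$, so that $\Delta_i\le ne^{-i}/3$. Suppose that $\nu(Q,\tau_i)>2ne^{-i}$. By continuity, some $\tau>\tau_i$ has $\nu(Q,\tau)=2ne^{-i}$. Lemma 2 then gives
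$$N(Q,\tau_i)\ge N(Q,\tau)\ge2ne^{-i}-\Delta_i>np_i+\Delta_i,$$
which contradicts (2). So Lemma 2 applies at $\tau_i$ itself, and with (2) it gives $\nu(Q,\tau_i)\le np_i+2\Delta_i$.

Every slice contributes at least $p_i$ to $\nu(Q,\tau_i)$, because a noncentral chi-squared variable stochastically dominates a central one. A slice with $\delta_j>4\tau_i^2$ contributes at least $1-p_i\ge p_i+1/4$.

Set $C_3=\max\{24,4C_1\}$ and $\theta_i=C_3(r^2+i)$, so that $\theta_i\ge4\tau_i^2$. We conclude that
$$\#\{j:\delta_j>\theta_i\}\le8\Delta_i\qquad(1\le i\le i_*).\tag{7}$$

**Step 3: combining the scales.** Fix an integer $s\ge1$, and let $h=\max\{s,i_*+1\}$. For every $j$,
$$\delta_j\le\theta_s+C_3\sum_{i=s}^{h-1}\mathbf 1\{\delta_j>\theta_i\}+(\delta_j-\theta_h)_+.$$
By (7), the middle terms sum over $j$ to $O(\sqrt{dn}\,e^{-s/3})$.

For the last terms, apply (6) to $B=\{j:\delta_j>\theta_h\}$. If $a=|B|\ge1$, then
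$$\sum_j(\delta_j-\theta_h)_+\le4C_1\big(d+a\log(en/a)-ah\big)\le4C_1(d+ne^{-h}),$$
where the second inequality follows by maximizing over $a>0$. Since $h>i_*$,
$$ne^{-h}\le3C_2\sqrt{dh\,ne^{-h}}\lesssim\sqrt{dn}\,e^{-s/3}.$$

Now choose $s=1+\lceil\frac32\log(1+dn/k^2)\rceil$, which makes $\sqrt{dn}\,e^{-s/3}\le k$. Every set $A$ of size $k$ then satisfies
$$\frac1k\sum_{j\in A}\delta_j\lesssim r^2+\frac dk+\log\Big(1+\frac{dn}{k^2}\Big).\tag{8}$$

**Step 4: the risk.** Let $\eta_j$ be the distance from $M^j$ to the ball in Algorithm 1. The matrix $\tilde M^j-M^j$ has rank at most $2r$ and operator norm at most $2\|Z^j\|_{\rm op}$. Hence
$$\eta_j\le2\sqrt{2r}\,\big(\|Z^j\|_{\rm op}-2\sqrt m\big)_+,\qquad\text{so}\qquad \mathsf E\eta_j^2\le16r.$$
Projection onto a ball is nonexpansive, so
$$\|\hat M^j-M^j\|\le\min\big\{\|P_{\hat U}X^jP_{\hat V}-M^j\|,\ 8\sqrt{2d}\big\}+\eta_j.$$
In particular, $R_j\lesssim d$ for every $j$. For a fixed set $A$ of size $k$, the same inequality gives
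$$\sum_{j\in A}R_j\lesssim\mathsf E\Big[\mathbf 1_{\mathcal E}\sum_{j\in A}\delta_j\Big]+\mathsf ES_A^2+kd\,e^{-d}+kr.$$
Insert (8) and Lemma 1, and take the minimum with the bound $R_j\lesssim d$. This yields $\sum_{j\in A}R_j\lesssim k\Phi_k$. ∎

### D Proof of Theorem 4

For $|A|=a$, let $Z_A$ and $M_A$ be the $m\times am$ concatenations of the slices in $A$. Put $W_A=Z_AZ_A^\top-amI$ and
$$\Lambda=\max_{A\ne\emptyset}\ \sup_{P\in\mathcal F}\frac{|\langle I-P,W_A\rangle|}{\beta(|A|)}.$$

**Step 1: $\mathsf E\Lambda\lesssim1$.** For fixed $A$, with probability at least $1-4e^{-x}$,
$$|\operatorname{tr}W_A|\lesssim m\sqrt{ax}+x,\qquad\|W_A\|_{\rm op}\lesssim\sqrt{am(m+x)}+m+x.$$
On this event, every $P\in\mathcal F$ satisfies
$$|\langle I-P,W_A\rangle|\le|\operatorname{tr}W_A|+r\|W_A\|_{\rm op}\lesssim d\sqrt a+(m+r\sqrt m)\sqrt{ax}+rx.$$
For $y\ge2$, take $x=ya\log(en/a)$ when $a<n$, and $x=y$ when $a=n$. In both cases the right side is $O(y\beta(a))$; for $a<n$ we use $r\sqrt m\le m+r^2$. A union bound gives $\mathsf P(\Lambda>Cy)\lesssim e^{-y}$, which proves the claim.

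**Step 2: the bias.** Since $(I-P_U)M^j=0$, the objective (3) at $P_U$ is at most $\Lambda$. The same therefore holds at $\hat P$.

Fix $A$, and put $K=I-\hat P$ and $H_A=\langle K,M_AM_A^\top\rangle$. Expanding $\sum_{j\in A}G^j$ gives
$$H_A\le2\Lambda\beta(|A|)+2|\langle KM_A,Z_A\rangle|.$$
Let $\Pi$ be the projector onto the row space of $M_A$. It is deterministic and has rank at most $r$. Since $K^2\preceq K$,
$$|\langle KM_A,Z_A\rangle|=|\langle KM_A,Z_A\Pi\rangle|\le\sqrt{H_A}\,\|Z_A\Pi\|.$$
Thus $H_A\le4\Lambda\beta(|A|)+4\|Z_A\Pi\|^2$, and $\mathsf E\|Z_A\Pi\|^2\le d\le\beta(|A|)$. Also $H_A\le H_{[n]}$. For $|A|=k$, we obtain
$$\mathsf EH_A\lesssim\min\{\beta(k),\beta(n)\}.$$

**Step 3: rounding and projection.** By construction, $\dim\hat U\le2r$ and $I-P_{\hat U}\preceq2K$. Hence $\sum_{j\in A}\|(I-P_{\hat U})M^j\|^2\le2H_A$. The same argument applies to $\hat V$. Moreover,
$$\|\hat M^j-M^j\|^2\le\|(I-P_{\hat U})M^j\|^2+\|M^j(I-P_{\hat V})\|^2+\|P_{\hat U}Z^jP_{\hat V}\|^2.$$
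Summing over $A$ and using Lemma 1,
$$\sum_{j\in A}R_j\lesssim\min\{\beta(k),\beta(n)\}+kr^2.$$
This is the first inequality of the theorem. The second follows from the definitions of $\beta$ and $\Psi_k$.

Finally, the untrimmed slice learning projector minimizes (3) with the maximum restricted to $A=[n]$. Step 2 applies to that set and gives $\mathsf EH_{[n]}\lesssim d\sqrt n$. Step 3 then gives $\sum_{j\in A}R_j\lesssim d\sqrt n+kr^2$ for every $A$ of size $k$. ∎
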